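\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Csync}{\mc C_{\mathrm{sync}}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\mutinf}{I}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Capacity of Asynchronous Multiple-Access Channels with Asymmetric State Information at the Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region is characterized for two-user, finite-alphabet multiple-access channels without frame synchronism, when the state is independent and identically distributed, each transmitter causally observes its own quantized version of it, and the receiver knows the states and the frame offsets. With a common clock, past state information is known to be useless. Without one, it serves as an imperfect clock. It restores the synchronous region on every channel if and only if the two observations have a common part. On one fixed channel, no finite window of observations attains the capacity region unless the observations are independent. For a four-state example, the region and all its finite-window approximations are found in closed form. For another, the boundary meets a cubic curve in infinitely many isolated points. That region is computable, yet it has no single-letter or finite-letter formula with auxiliary variables on fixed finite alphabets.
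\end{abstract}

\section{Introduction and Literature Review}

Transmitters sharing a time-varying medium usually see different parts of its state. Como and Y\"uksel \cite{CY} modeled this by a multiple-access channel (MAC) with an independent and identically distributed (i.i.d.) state, which the receiver knows and which each encoder observes causally through its own quantizer. They proved that the capacity region is the convex hull of the rate regions of memoryless team policies. In particular, past channel state information (CSI) can be discarded.

In their converse, the past states end up in the role of a time-sharing variable. In their direct part, time sharing is obtained from a common clock. Thus the past is useless because the clock already provides everything the past could provide. This paper asks the reverse question: \emph{if the common clock is removed, to what extent can past CSI replace it?} We keep symbol synchronism, and let the two transmitters start their codewords at independent uniform offsets, known only to the receiver.

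We first show that the capacity region is the closure of the union of the rate regions of stationary finite-window policies, with no convex hull. The main contribution is the analysis of this region.
\begin{itemize}
\item Past CSI fully replaces the clock, on every channel, exactly when some nontrivial event about the state is common knowledge between the encoders.
\item Past CSI is useless, on every channel, exactly when the two observations are independent. In all other cases, one fixed channel requires unbounded memory. The order of contact of its boundary with a horizontal line is the reciprocal of the strong data processing constant of the observations.
\item For a particular four-state model, the boundary is a parabola, and a window of $L$ observations yields a polygon tangent to it at $2^L+1$ points.
\item For rational channel data, the region can be computed to any accuracy. Nevertheless, there is a four-state model whose region has no formula involving finitely many random variables on fixed finite alphabets.
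\end{itemize}
Hence the single-letter theorem of \cite{CY} has no asynchronous counterpart of the usual kind.

We now review the related literature. Synchronous MACs with partial CSI are treated in \cite{DN}, where finite-window policies appear, and in \cite{Jafar,Sen}. For MACs without state, Poltyrev \cite{Poltyrev} and Hui and Humblet \cite{HH} showed that asynchronism removes the convex hull. Reference \cite{FK} gives complete proofs, and we adopt its model of offsets. Verd\'u \cite{Verdu} showed that, on channels with memory, asynchronism restricts the users to independent stationary inputs. References \cite{Y1,Y2} study a different problem, in which an encoder knows a state sequence, or the other user's codeword, up to an unknown shift.

What two agents can agree on from correlated samples, without communicating, is the subject of non-interactive simulation \cite{GK,Wit,KA}. We use the hypercontractivity theory of \cite{AG,AGKN}, and the sample bound of \cite{GKR}, which builds on \cite{GKS,DMN}. Our examples lead to a version, with arbitrary bias, of correlation distillation under erasures \cite{Yang,OW,KKM}. The balanced Boolean case of the parabola bound is due to O'Donnell and Wright \cite{OW}.

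The question of which problems have single-letter solutions was raised by K\"orner \cite{Korner}. One obstruction is uncomputability, which is known for channels with memory \cite{EP,Agarwal} and for Gaussian networks \cite{Gauss}. It is unavailable here, since our regions are computable. We use instead the o-minimality of the real exponential field \cite{Wilkie}. O-minimal structures are also applied to capacity expressions in \cite{MIMO}. Formulas with auxiliary variables on unbounded alphabets, as in \cite{Li}, fall outside our negative result.

The closest works are \cite{CY} and \cite{Poltyrev,HH,FK}. They give single-letter regions when asymmetric CSI or asynchronism is present alone. The need for unbounded memory, and the loss of a single-letter formula, come from the combination.

Section \ref{sec:main} sets up the problem and states the results. Sections \ref{sec:ach} and \ref{sec:conv} prove the two parts of the coding theorem. Section \ref{sec:band} analyzes a family of examples, from which Section \ref{sec:struct} derives the structural results. Section \ref{sec:concl} concludes.

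\section{Capacity of the asynchronous MAC with asymmetric partial CSI}\label{sec:main}

All alphabets are finite and logarithms are binary. We write $\mc P(\mc A)$ for the set of distributions on $\mc A$, $\KL(\cdot\|\cdot)$ for relative entropy, $\ent(\eps)$ for binary entropy, and $x^+:=\max\{x,0\}$.

Time is indexed by $\Z$. The states $S=(S_t)$ are i.i.d.\ on $\mc S$, with $P(s)>0$ for all $s$. Encoder $i\in\{a,b\}$ observes $V^{(i)}_t=q_i(S_t)$, where $q_i:\mc S\to\mc V_i$ is onto and, to avoid trivialities, not constant. Its history
$$V^{(i)}_{\le t}:=(V^{(i)}_t,V^{(i)}_{t-1},\ldots)$$
is listed backwards from the present, so it carries no time stamp. The inputs are $X_t=(X^{(a)}_t,X^{(b)}_t)\in\mc X_a\times\mc X_b$. Given all states, messages and offsets, the outputs $Y=(Y_t)$ are independent, and $Y_t\in\mc Y$ has law $P(\cdot|S_t,X_t)$. By a \emph{channel} we mean this kernel together with its input and output alphabets.

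\begin{definition}
An asynchronous $(R,n,\eps)$-scheme consists of message sets with $|\mc W_i|\ge2^{nR_i}$, measurable encoding maps $\phi^{(i)}_0,\ldots,\phi^{(i)}_{n-1}$, and a measurable decoder $\psi$, used as follows. The messages $W^{(i)}_k$, $k\in\Z$, are uniform on $\mc W_i$. The offsets $D=(D_a,D_b)$ are uniform on $\{0,\ldots,n-1\}$. All of these and $S$ are mutually independent. When $t+D_i=kn+j$ with $0\le j<n$, encoder $i$ sends
$$X^{(i)}_t=\phi^{(i)}_j\big(W^{(i)}_k,V^{(i)}_{\le t}\big).$$
The decoder must satisfy
$$\P\big(\psi(D,S,Y)\ne(W^{(a)}_0,W^{(b)}_0)\big)\le\eps.$$
A pair $R\in\R_+^2$ is achievable if such a scheme exists for every $\eps>0$, with some $n$. The capacity region $\mc C$ is the closure of the set of achievable pairs.
\end{definition}

Let $T$ range over $\{a,b,ab\}$, and put $R_{ab}:=R_a+R_b$. For a state $s$ and independent inputs with laws $p_a,p_b$, let $F_T(s,p_a,p_b)$ denote, respectively,
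$$\mutinf(X_a;Y|X_b),\quad\mutinf(X_b;Y|X_a),\quad\mutinf(X_a,X_b;Y)$$
on the channel $P(\cdot|s,\cdot)$. Each $F_T$ is continuous, lies in $[0,\log|\mc Y|]$, and is concave in $p_a$ and in $p_b$ separately. Moreover, $\max\{F_a,F_b\}\le F_{ab}\le F_a+F_b$.

\begin{definition}
A window-$L$ team policy $\pi$ is a pair of maps $\pi_i:\mc V_i^L\to\mc P(\mc X_i)$. With
$$A:=(V^{(a)}_0,\ldots,V^{(a)}_{1-L}),\quad B:=(V^{(b)}_0,\ldots,V^{(b)}_{1-L}),$$
set $I_T(\pi):=\E F_T(S_0,\pi_a(A),\pi_b(B))$ and
$$\mc R(\pi):=\{R\in\R_+^2:\ R_T\le I_T(\pi)\text{ for all }T\}.$$
The union of $\mc R(\pi)$ over all window-$L$ policies is denoted by $\mc C_L$.
\end{definition}

The sets $\mc C_L$ are compact and increase with $L$. By \cite[Theorem 4]{CY}, the capacity region with a common clock is $\Csync=\co(\mc C_1)$.

\begin{theorem}\label{th:cap}
The asynchronous capacity region is
$$\mc C=\overline{\textstyle\bigcup_{L\ge1}\mc C_L}\,.$$
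If the encoders may use only their last $L$ observations, the capacity region is $\mc C_L$.
\end{theorem}

The \emph{maximal correlation} $\rho$ is the maximum of $\E[h_a(V^{(a)}_0)h_b(V^{(b)}_0)]$ over functions of mean zero and variance one. It equals $0$ exactly when the observations are independent. It equals $1$ exactly when they have a \emph{common part}, that is, when some nonconstant function of the state can be computed from either observation.

\begin{theorem}\label{th:dich}
Fix the state distribution and the quantizers.
\begin{enumerate}
\item For every channel, $\mc C\subseteq\Csync$, and each point of $\Csync$ is within $\ell_1$-distance $\frac13\arccos(\rho)\log|\mc Y|$ of $\mc C$.
\item The equality $\mc C=\Csync$ holds for every channel if and only if the observations have a common part.
\item If the observations are independent, then $\mc C=\mc C_1$ for every channel. If they are dependent, then $\mc C\ne\mc C_L$ for all $L$ on the channel of Definition \ref{def:band} with $m=2$.
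\end{enumerate}
\end{theorem}

All our examples come from one family. User $a$ owns a wide band and may vacate it. User $b$ either uses a narrow band of its own or tries the wide one.

\begin{definition}\label{def:band}
In the \emph{band-sharing channel} of order $m\ge2$, user $a$ sends an $m$-bit word or stays idle. User $b$ sends either a long word of $m$ bits or a short word of $m-1$ bits. The output is $(Y',Y'')\in\{0,1\}^m\times\{0,1\}^{m-1}$.
\begin{itemize}
\item $Y'$ is the word of $a$ if $a$ is not idle. It is the word of $b$ if $a$ is idle and that word is long. Otherwise it is uniform noise.
\item $Y''$ is the word of $b$ if that word is short. Otherwise it is independent uniform noise.
\end{itemize}
\end{definition}

This law does not depend on the state, so the CSI can help only through coordination. For $f:\mc V_a^L\to[0,1]$, let $\bar f(B):=\E[f(A)|B]$, and define, for $\alpha\in[0,1]$,
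\begin{align*}
\Lambda(f)&:=\E\big(m\bar f(B)-m+1\big)^+,\\
\Gamma_L(\alpha)&:=\max\{\Lambda(f):\ \E f(A)=\alpha\},\\
\Gamma(\alpha)&:=\sup\nolimits_L\Gamma_L(\alpha).
\end{align*}
Let $P_i$ be the law of $V^{(i)}_0$. For $Q\in\mc P(\mc V_b)$, let $Q'$ be its image under the conditional law of $V^{(a)}_0$ given $V^{(b)}_0$. The strong data processing constant is
$$s^*:=\sup_{Q\ne P_b}\frac{\KL(Q'\|P_a)}{\KL(Q\|P_b)}\,.$$
It is positive when the observations are dependent.

Finally, in the \emph{erasure model} with parameter $e$, the state consists of a fair bit and an independent flag, raised with probability $e$. Encoder $a$ sees the bit. Encoder $b$ sees an erasure symbol if the flag is raised, and the bit otherwise.

\begin{theorem}\label{th:band}
For the band-sharing channel of order $m$, the region $\mc C$ consists of the pairs $R\in\R_+^2$ such that
\begin{equation}\label{eq:band}
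R_a\le m,\qquad R_b\le m-1+\Gamma(1-R_a/m).
\end{equation}
The same holds for $\mc C_L$ with $\Gamma_L$ in place of $\Gamma$. Furthermore:
\begin{enumerate}
\item If the observations are dependent, then $\Gamma(\alpha)>0$ for $\alpha>0$, and $\Gamma(\alpha)=\alpha^{1/s^*+o(1)}$ as $\alpha\downarrow0$.
\item For $m=2$ and the erasure model with $e=1/2$,
$$\Gamma(\alpha)=\alpha^2,\qquad\Gamma_L(\alpha)=\alpha^2-\dist(\alpha,2^{-L}\Z)^2.$$
\item For $m=4$ and the erasure model with $e=3/4$, one has $\Gamma(\alpha)\le\alpha^3$, with equality if and only if $\alpha\in\{0\}\cup\{1,\frac12,\frac14,\frac18,\ldots\}$.
\end{enumerate}
\end{theorem}

To state the last result, we need a precise notion of formula.

\begin{definition}\label{def:formula}
A subset of $\R^2$ has a \emph{finite-letter formula} if it is defined by a first-order formula over the reals, built from $+$, $\times$, $<$, $=$, $\exp$, and arbitrary real constants.
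\end{definition}

A joint law of finitely many variables on fixed finite alphabets is a finite list of reals. Its marginals, Markov conditions and entropies can all be expressed in this language. So can unions and intersections over such laws, closures, and convex hulls. Definition \ref{def:formula} therefore covers the usual single-letter regions with cardinality bounds, and their $k$-letter versions for every fixed $k$.

\begin{theorem}\label{th:formula}
There is an algorithm which, given the quantizers and rational $P(s)$ and $P(y|s,x)$, approximates $\mc C$ to any prescribed Hausdorff distance. However, the capacity region in part 3 of Theorem \ref{th:band} has no finite-letter formula.
\end{theorem}

\section{Achievability by interleaving}\label{sec:ach}

We use the following known result \cite{Poltyrev,HH}, proved in full in \cite[Sect.~4.2]{FK}. Consider a memoryless MAC without state, with inputs $U_a,U_b$, output $Z$, and offsets as above. For any independent $U_a,U_b$, its capacity region contains all $R\in\R_+^2$ with
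\begin{equation}\label{eq:pent}
\begin{gathered}
R_a\le\mutinf(U_a;Z|U_b),\qquad R_b\le\mutinf(U_b;Z|U_a),\\
R_{ab}\le\mutinf(U_a,U_b;Z).
\end{gathered}
\end{equation}

Fix a window-$L$ policy $\pi$. As in \cite{CY,Jafar}, we take Shannon strategies \cite{Shannon} as the inputs of an auxiliary memoryless MAC. Its inputs are maps $u_i:\mc V_i^L\to\mc X_i$. Its output is $Z=(S_0,\ldots,S_{1-L},Y_0)$, where $Y_0$ results from sending $u_a(A)$ and $u_b(B)$ in state $S_0$.

Choose all values $U_i(v)$ independently, with laws $\pi_i(v)$. The strategies are independent of the states. Given the states, $Y_0$ depends on $U_i$ through a single entry, and the other entries are independent of that one. Hence the three bounds in (\ref{eq:pent}) equal $I_a(\pi)$, $I_b(\pi)$ and $I_{ab}(\pi)$.

Take an $(R,n,\eps)$-scheme for the auxiliary MAC, with codewords $(u^{(i)}_j(w))_{0\le j<n}$. We build a scheme of length $nL$, at the same rates, for the original channel. A message is a tuple $(w_0,\ldots,w_{L-1})\in\mc W_i^L$. At position $Lj+c$ of its frame, where $0\le c<L$, encoder $i$ applies the map $u^{(i)}_j(w_c)$ to its last $L$ observations.

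Fix $r\in\{0,\ldots,L-1\}$, and write $r+D_i=Ld_i+c_i$, with $0\le c_i<L$ and $0\le d_i\le n$. At time $r+L\ell$, where $\ell+d_i=kn+j$, encoder $i$ uses letter $j$ of the codeword for component $c_i$ of its $k$-th message. As $\ell$ ranges over $\Z$, the state windows involved are disjoint. The residues $d_i\bmod n$ are independent and uniform. Given $D$, the message components involved are independent and uniform.

This subsequence of times therefore reproduces the auxiliary system exactly, with offsets $d_i\bmod n$. Component $c_i$ of $W^{(i)}_0$ occupies its frame $0$ if $d_i<n$, and its frame $-1$ if $d_i=n$. The receiver decodes both frames, by shifting the auxiliary decoder, and does so for every $r$. As $r$ varies, $c_i$ takes all $L$ values. Both messages are thus recovered with error probability at most $2L\eps$.

It follows that $\mc R(\pi)\subseteq\mc C$, and only the last $L$ observations have been used.

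\section{Converse for asynchronous schemes}\label{sec:conv}

We apply Fano's inequality over many frames, as in \cite{FK}, and factorize the inputs given the states, as in \cite{CY}. The offsets then make the resulting policy the same at all times, which is why no convex hull appears.

We shall use the following consequence of $I_a,I_b\le I_{ab}$. If $R_T\le I_T(\pi)+\delta$ for all $T$, then
\begin{equation}\label{eq:slack}
\big((R_a-\delta)^+,(R_b-\delta)^+\big)\in\mc R(\pi).
\end{equation}

Given an $(R,n,\eps)$-scheme with $\eps<1/2$, let $\pi^\infty_i(v)$ be the law of $\phi^{(i)}_j(w,v)$ when $j$ and $w$ are independent and uniform. Put
$$I_T^\infty:=\E F_T\big(S_0,\pi^\infty_a(V^{(a)}_{\le0}),\pi^\infty_b(V^{(b)}_{\le0})\big).$$

\begin{lemma}\label{lem:conv}
For every $T$, one has $R_T\le I_T^\infty+\eta(\eps)$, where $\eta(\eps):=(\eps\log|\mc Y|+\ent(\eps))/(1-\eps)$.
\end{lemma}

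\begin{IEEEproof}
Fix $N\ge1$. Let $M$ collect the messages with indices $1,\ldots,N$ of the users in $T$. Let $G$ collect all other messages, together with $D$ and $S$. Then $M$ is independent of $G$, and it affects the inputs only at times in $J:=\{1,\ldots,(N+1)n\}$.

The law of the system is invariant under a shift by one frame. Hence every message pair can be decoded with error probability at most $\eps$, and Fano's inequality gives
$$N\big((1-\eps)nR_T-\ent(\eps)\big)\le\mutinf(M;Y|G).$$
Given $G$, the outputs outside $J$ are independent of $(M,Y_J)$. Let $\tilde X_t$ be the input of the user not in $T$, taken to be constant if $T=ab$. Since $G$ determines $(\tilde X_t,S)$, and $(M,G)$ determines $X_t$,
\begin{align*}
\mutinf(M;Y|G)&=\ent(Y_J|G)-\ent(Y_J|M,G)\\
&\le\sum_{t\in J}\big[\ent(Y_t|\tilde X_t,S)-\ent(Y_t|X_t,S)\big].
\end{align*}
The offsets no longer appear in the conditioning.

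Given $S$, the input $X^{(i)}_t$ is a function of $D_i$ and of the messages of user $i$. The two inputs are therefore conditionally independent. Since $t+D_i$ is uniform modulo $n$, their conditional laws are $\pi_i^\infty(V^{(i)}_{\le t})$. By stationarity, each summand equals $I_T^\infty$.

Dividing by $Nn$ and letting $N\to\infty$ gives $(1-\eps)R_T\le I_T^\infty+\ent(\eps)$. The claim follows because $I_T^\infty\le\log|\mc Y|$.
\end{IEEEproof}

Let $\pi^L_i$ be the conditional expectation of $\pi_i^\infty(V^{(i)}_{\le0})$ given the last $L$ observations of encoder $i$. By martingale convergence, it tends to $\pi_i^\infty(V^{(i)}_{\le0})$ almost surely. As $F_T$ is bounded and continuous, $I_T(\pi^L)\to I_T^\infty$.

Since $\eta(\eps)\to0$ as $\eps\to0$, Lemma \ref{lem:conv} and (\ref{eq:slack}) place every achievable pair in the closure of $\bigcup_L\mc C_L$. If the encoders use only $L$ observations, then $\pi^\infty$ is itself a window-$L$ policy, and the pair lies in the closed set $\mc C_L$. This completes the proof of Theorem \ref{th:cap}.

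\section{The band-sharing channel}\label{sec:band}

This section proves Theorem \ref{th:band}.

\subsection{The shape of the region}

Suppose that $a$ is idle with probability $f$ and that, independently, $b$ sends a long word with probability $g$. Then
\begin{gather*}
\ent(Y|X_a,X_b)=mf(1-g)+(m-1)g,\\
\ent(Y|X_a)\le mf+m-1,\qquad\ent(Y)\le2m-1.
\end{gather*}
Both inequalities are equalities when the words of each kind are uniformly distributed. Therefore
\begin{equation}\label{eq:F}
\begin{aligned}
F_b&\le m-1+g(mf-m+1),\\
F_{ab}&\le m(1-f)+m-1+g(mf-m+1),
\end{aligned}
\end{equation}
again with equality for uniform words. Also $F_a\le m$, because $Y''$ is independent of $(X_a,Y')$ given $X_b$.

Under a window-$L$ policy, $f=f(A)$ and $g=g(B)$. We have
$$\E\big[g(B)(mf(A)-m+1)\big]\le\Lambda(f),$$
with equality when $g$ is the indicator of $\{m\bar f>m-1\}$. With $\alpha=\E f(A)$, every $R\in\mc R(\pi)$ thus satisfies $R_a\le m$ and
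\begin{equation}\label{eq:two}
\begin{aligned}
R_b&\le m-1+\Gamma_L(\alpha),\\
R_a+R_b&\le m(1-\alpha)+m-1+\Gamma_L(\alpha).
\end{aligned}
\end{equation}

The function $\Gamma_L$ is nondecreasing, because $\Lambda$ is monotone in $f$. It is $m$-Lipschitz, because scaling $f$ down from mean $\alpha$ to mean $x$ lowers $\Lambda$ by at most $m(\alpha-x)$.

Put $x=1-R_a/m$. If $\alpha\le x$, the first line of (\ref{eq:two}) and monotonicity give $R_b\le m-1+\Gamma_L(x)$. If $\alpha>x$, the second line and the Lipschitz property give the same bound.

Conversely, take optimal $f$ and $g$ for a given $\alpha$, with uniform words. Then $\mc R(\pi)$ contains its corner
$$(I_{ab}-I_b,\,I_b)=\big(m(1-\alpha),\,m-1+\Gamma_L(\alpha)\big).$$
This determines $\mc C_L$. Since $\Gamma$ is also Lipschitz, Theorem \ref{th:cap} yields (\ref{eq:band}).

\subsection{The order of contact}

We prove part 1. The upper bound rests on a theorem of Ahlswede and G\'acs \cite{AG}; see \cite[Theorems 1(d) and 3]{AGKN}. For every $\lambda>s^*$, there are $1\le\gamma\le\beta<\infty$ with $\gamma/\beta\le\lambda$ such that
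$$\|\bar f(B)\|_\beta\le\|f(A)\|_\gamma\qquad\text{for all $L$ and all $f$}.$$
On $[0,1]$, the function $(mt-m+1)^+$ is at most $1$ and vanishes for $t\le1/2$. It is therefore at most $(2t)^\beta$. For $f$ of mean $\alpha$ with values in $[0,1]$, we obtain
$$\Lambda(f)\le2^\beta\big(\E f(A)^\gamma\big)^{\beta/\gamma}\le2^\beta\alpha^{1/\lambda}.$$
Hence $\liminf_{\alpha\downarrow0}\log\Gamma(\alpha)/\log\alpha\ge1/s^*$.

For the lower bound, take a rational $Q\in\mc P(\mc V_b)$ with $Q'\ne P_a$, and fix $0<\kappa<\KL(Q'\|P_a)$. Let $L$ run over the multiples of a common denominator of $Q$. Let $f$ indicate that the type of $A$ has relative entropy at least $\kappa$ from $P_a$. By the method of types,
$$\E f(A)\le\alpha_L:=(L+1)^{|\mc V_a|}2^{-L\kappa}.$$
The word $B$ has type $Q$ with probability $2^{-L\KL(Q\|P_b)-o(L)}$. Given any such $B$, the type of $A$ has one and the same conditional law, which concentrates at $Q'$. Thus $\bar f(B)\to1$ uniformly over these words, and
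$$\Gamma(\alpha_L)\ge2^{-L\KL(Q\|P_b)-o(L)}.$$

Now $\Gamma$ is nondecreasing, $\alpha_L\to0$, and the ratio of consecutive values of $\log\alpha_L$ tends to $1$. Hence $\Gamma>0$ on $(0,1]$, and
$$\limsup_{\alpha\downarrow0}\frac{\log\Gamma(\alpha)}{\log\alpha}\le\frac{\KL(Q\|P_b)}{\kappa}.$$
Letting $\kappa\uparrow\KL(Q'\|P_a)$ and optimizing over $Q$ proves part 1.

\subsection{A parabolic boundary}

In the erasure model, $A$ is uniform on $\F_2^L$. Both remaining parts use the following coupling.

\begin{lemma}\label{lem:couple}
Let $A_1,\ldots,A_k$ be independent and uniform on $\F_2^L$. In each coordinate, let $B$ show their common value if they all agree, and an erasure otherwise. Then each pair $(A_j,B)$ has the law of $(A,B)$ in the erasure model with $e=1-2^{1-k}$. If $k=3$, so does $(A_1\oplus A_2\oplus A_3,B)$.
\end{lemma}

\begin{IEEEproof}
The coordinates are independent, so take $L=1$. Each unerased value has probability $2^{-k}$. When there is no erasure, $B$ equals every $A_j$, and for $k=3$ it also equals their modulo-two sum. Complementing all the bits preserves the erasure event, and flips each $A_j$ as well as the sum of three. These bits are thus fair given an erasure.
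\end{IEEEproof}

We prove part 2. Take $k=2$, let $f$ have mean $\alpha$, and set
\begin{align*}
u(B)&:=\E[f(A_1)f(A_2)|B],\\
v(B)&:=\E[(1-f(A_1))(1-f(A_2))|B].
\end{align*}
Then $u-v=2\bar f-1$ and $\E u=\alpha^2$. Consequently,
\begin{equation}\label{eq:uv}
\Lambda(f)=\E(u-v)^+=\alpha^2-\E\min\{u,v\}.
\end{equation}

Write $2^L\alpha=N+\theta$, with $N$ an integer and $0\le\theta<1$. The convex function $\Lambda$ attains its maximum at a vertex of the polytope $\{0\le f\le1,\ \E f=\alpha\}$. If $\theta=0$, every vertex is $\{0,1\}$-valued. Otherwise, every vertex has exactly one fractional value, equal to $\theta$.

Each erasure-free word $B=z$ has probability $4^{-L}$, and gives $u=f(z)^2$ and $v=(1-f(z))^2$. At a vertex, these words together contribute
$$4^{-L}\min\{\theta,1-\theta\}^2=\dist(\alpha,2^{-L}\Z)^2$$
to $\E\min\{u,v\}$. By (\ref{eq:uv}), this proves the upper bound on $\Gamma_L$.

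To attain it, read binary words as integers. Let $f$ equal $1$ below $N$, $\theta$ at $N$, and $0$ above $N$. The integer sum $A_1+A_2$ is determined by $B$. If $B$ contains an erasure, then $A_1\ne A_2$. In that case $u>0$ forces the sum to be less than $2N$, and $v>0$ forces it to exceed $2N$. So $\min\{u,v\}=0$ for all such $B$, and the bound is met. Letting $L\to\infty$ gives $\Gamma(\alpha)=\alpha^2$.

\textbf{Remark 1:} In this example, the upper boundary is the line $R_b=2-R_a/2$ with a common clock, and the parabola $R_b=1+(1-R_a/2)^2$ without one. A window of length $L$ loses exactly $4^{-L-1}$ bits of $R_b$ in the worst case, relative to the parabola. \hfill$\diamond$

\subsection{A boundary with infinitely many contacts}

We prove part 3. The case $\alpha=0$ is trivial, so let $f$ have mean $\alpha>0$. Apply Lemma \ref{lem:couple} with $k=3$, and put $A_4:=A_1\oplus A_2\oplus A_3$. Numbers $f_1,\ldots,f_4\in[0,1]$ satisfy $\prod_jf_j\ge\sum_jf_j-3$. Conditioning on $B$ gives
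$$\E\Big[\prod\nolimits_{j=1}^4f(A_j)\,\Big|\,B\Big]\ge\big(4\bar f(B)-3\big)^+.$$
Let $\mu$ be the uniform measure on $\F_2^L$, and define
$$r(t):=\alpha^{-1}\,\E[f(A)f(A\oplus t)].$$
Then $0\le r\le1$ and $\E_\mu r=\alpha$. The words $A_1$, $A_3$ and $A_1\oplus A_2=A_3\oplus A_4$ are independent and uniform, so
\begin{equation}\label{eq:energy}
\Lambda(f)\le\E\prod\nolimits_{j=1}^4f(A_j)=\alpha^2\,\E_\mu r^2\le\alpha^3.
\end{equation}

If $\alpha=2^{-\ell}$, let $f$ indicate that the first $\ell$ bits are zero. With probability $8^{-\ell}$, the word $B$ shows these $\ell$ zeros, and then $\bar f(B)=1$. Hence $\Gamma(2^{-\ell})=8^{-\ell}$.

It remains to exclude equality elsewhere, uniformly in $L$. The next lemma is a form of the classical fact that near-maximal additive energy forces a subgroup \cite{Fournier}. We include a proof.

\begin{lemma}\label{lem:stab}
If $0<\delta\le1/10$ and $\Lambda(f)\ge(1-\delta^2)\alpha^3$, then there is an integer $\ell\ge0$ with
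$$(1-\delta)\alpha\le2^{-\ell}\le\alpha/(1-2\delta).$$
\end{lemma}

\begin{IEEEproof}
For $j=1,2,3$, let $E_j:=\{t:r(t)\ge1-j\delta\}$. Markov's inequality gives $\mu(E_j)\le\alpha/(1-j\delta)$.

By (\ref{eq:energy}), $\E_\mu[r(1-r)]\le\delta^2\alpha$. Outside $E_1$ we have $1-r>\delta$, so the integral of $r$ over the complement of $E_1$ is at most $\delta\alpha$. Since $r\le1$, it follows that $\mu(E_1)\ge(1-\delta)\alpha$.

For all $x,t,t'$,
$$f(x\oplus t)f(x\oplus t')\ge f(x)\big(f(x\oplus t)+f(x\oplus t')-1\big).$$
Averaging over $x$ yields $r(t\oplus t')\ge r(t)+r(t')-1$. Hence the sumset $K:=E_1\oplus E_1$ lies in $E_2$, and $K\oplus E_1$ lies in $E_3$.

Let $t,t'\in K$. The sets $t\oplus E_1$ and $t'\oplus E_1$ both lie in $E_3$. They must intersect, because $2(1-\delta)>1/(1-3\delta)$. Thus $t\oplus t'\in K$. So $K$ is a subgroup, and $\mu(K)=2^{-\ell}$ for some $\ell$. Finally, $\mu(E_1)\le\mu(K)\le\mu(E_2)$.
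\end{IEEEproof}

If $\Gamma(\alpha)=\alpha^3>0$, then for every small $\delta$ the lemma applies to some $L$ and $f$. Letting $\delta\to0$ shows that $\alpha$ is a power of $1/2$. This completes the proof of Theorem \ref{th:band}.

\section{Common knowledge, memory, and single-letter formulas}\label{sec:struct}

\subsection{Proof of Theorem \ref{th:dich}}

\emph{Part 1.} Fixing $S_{-1},\ldots,S_{1-L}$ turns a window-$L$ policy into a window-$1$ policy. As these states are independent of $S_0$, the triple $(I_T(\pi))$ is an average of triples of window-$1$ policies. The corners $(I_a,I_{ab}-I_a)$ and $(I_{ab}-I_b,I_b)$ of $\mc R(\pi)$ are linear in the triple, so they lie in $\co(\mc C_1)$. This gives $\mc C\subseteq\Csync$.

The set $\mc C_1\subset\R^2$ is compact and connected. By the Fenchel--Eggleston theorem, each $R\in\Csync$ can be written as $\lambda R'+(1-\lambda)R''$, where $R'\in\mc R(\pi')$ and $R''\in\mc R(\pi'')$ for two window-$1$ policies. We may assume $0<\lambda<1$.

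We imitate time sharing with Witsenhausen's threshold rule \cite{Wit}. Let $h_a,h_b$ attain $\rho$, and let $z$ be the $\lambda$-quantile of the standard normal law. Encoder $i$ uses $\pi'_i$ if
$$\frac1{\sqrt{L-1}}\sum_{j=1}^{L-1}h_i(V^{(i)}_{-j})\le z,$$
and $\pi''_i$ otherwise. Let $\lambda'_L$ be the probability that both encoders choose $\pi'$, and $\lambda''_L$ the probability that both choose $\pi''$. The choices are independent of $S_0$, and $F_T\ge0$. Hence $\lambda'_LR'+\lambda''_LR''\in\mc C_L$.

By the central limit theorem, $\lambda'_L\to\lambda-d$ and $\lambda''_L\to1-\lambda-d$. Here $d:=\P(G_a\le z<G_b)$ for jointly normal $G_a,G_b$ with standard marginals and correlation $\rho$.

Represent $G_a,G_b$ as projections of a planar standard normal vector on two directions at angle $\arccos\rho$. Given its length, $\{G_a\le z\}$ is an arc of directions, and $\{G_b\le z\}$ is the same arc rotated by $\arccos\rho$. The unit circle has length greater than $6$, so $d\le\frac16\arccos\rho$. The point $R-d(R'+R'')$ lies in $\mc C$, and its $\ell_1$-distance from $R$ is at most $2d\log|\mc Y|$.

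\emph{Part 2.} If $\rho=1$, part 1 gives $\mc C=\Csync$. If $\rho<1$, consider the band-sharing channel with $m=2$. The maximal correlation of $(A,B)$ equals $\rho$ for every $L$ \cite{Wit}. Therefore every $f$ of mean $1/2$ satisfies
$$\Lambda(f)=\tfrac12\E|2\bar f(B)-1|\le\tfrac\rho2\|2f(A)-1\|_2\le\tfrac\rho2.$$
By (\ref{eq:band}), $(1,3/2)\notin\mc C$. This point is the midpoint of $(2,1)$ and $(0,2)$, both in $\mc C_1$, so it lies in $\Csync$.

\emph{Part 3.} If the observations are independent, the two strict pasts are independent of each other and of $S_0$. Average $\pi_a$ over the strict past of $a$, and then $\pi_b$ over that of $b$. By separate concavity, no $I_T$ decreases. Hence $\mc C=\mc C_1$.

If they are dependent, take $m=2$ and $p:=\min_sP(s)$. Every value of $B$ has probability at least $p^L$. If $\E f\le p^L/2$, then $\bar f\le1/2$ everywhere, and $\Lambda(f)=0$. Thus $\Gamma_L(p^L/2)=0$, whereas $\Gamma(p^L/2)>0$ by part 1 of Theorem \ref{th:band}. Hence $\mc C_L\ne\mc C$.

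\subsection{Proof of Theorem \ref{th:formula}}

A common part exists exactly when the bipartite graph with edges $(q_a(s),q_b(s))$ is disconnected. In that case $\mc C=\co(\mc C_1)$, which can be approximated by a grid search.

Otherwise $\rho<1$, and we use \cite[Theorem 1.5]{GKR}. Given the law of the observations, $k$, and $\delta>0$, one can compute an integer $n_0$ with the following property. Suppose each encoder maps any finite number of its samples to $\{1,\ldots,k\}$. Then there are privately randomized maps of $n_0$ samples whose joint output law is within $\delta$ of the original one in total variation.

The functions $F_T$ have a computable modulus of continuity. We can therefore choose, for each encoder, a grid of $k$ window-$1$ rules such that rounding to the grids changes every $I_T$ by at most $\delta$. In a window-$L$ policy, each encoder selects a window-$1$ rule as a function of its strict past. After rounding, $I_T$ is the expectation of a function of the two selected grid indices, with values in $[0,\log|\mc Y|]$.

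Replace the two selections by maps of $n_0$ samples. This costs at most $\delta\log|\mc Y|$. Then average out the private randomness, which by separate concavity decreases no $I_T$. The result is a policy with window $n_0+1$. By (\ref{eq:slack}), each point of $\mc C$ is within $\delta(1+\log|\mc Y|)$, in each coordinate, of a point of $\mc C_{n_0+1}$. This set can again be approximated by a grid search.

For the second statement, we use Wilkie's theorem \cite{Wilkie}: every subset of $\R$ defined by a formula of the kind in Definition \ref{def:formula} is a finite union of points and intervals. If the region in part 3 of Theorem \ref{th:band} had such a formula, then so would
$$\{\alpha\in[0,1]:\ (4-4\alpha,\,3+\alpha^3)\in\mc C\}.$$
By that theorem, this set equals $\{0\}\cup\{2^{-\ell}:\ell\ge0\}$. It is infinite and contains no nondegenerate interval, a contradiction.

\textbf{Remark 2:} The obstruction concerns one fixed channel, and it allows arbitrary real constants. It therefore also excludes formulas tailored to that channel. With a common clock, the same channel has the polygonal region $R_a\le4$, $R_b\le4-R_a/4$. \hfill$\diamond$

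\section{Concluding remarks}\label{sec:concl}

In the language of team decision theory, a common clock gives the encoders a shared variable on which to condition their policies. Without it, each encoder must derive its own version of that variable from its own observations. Any nontrivial event of common knowledge suffices to recover the synchronous region. In the absence of such an event, the capacity region can depend on fine combinatorial features of the observation process. In our last example, it detects the fact that subgroups of $\F_2^L$ have index a power of two.

The results assume two users, an i.i.d.\ state, and a receiver that knows the states and the offsets. The i.i.d.\ assumption is used in the interleaving argument, and in treating the strict past purely as a coordination device. With a Markov state, the past would serve both to predict the channel and to replace the clock, and we have not studied how these two uses interact. It also remains open to determine $\Gamma$ between the contact points in part 3 of Theorem \ref{th:band}, and to decide which pairs of quantizers give a finite-letter region on every channel.

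\end{document}
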